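# A Short Proof of the Cube-Root Law for Coverage by Dubins Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract—** A team of $m$ unit-speed vehicles with bounded curvature waits for a target that appears uniformly at random in a compact convex planar region. Enright, Savla and Frazzoli showed that, for a fixed region and turning radius, the optimal expected response time is of order $m^{-1/3}$. They gave an explicit lower bound at high vehicle density and an explicit upper bound for every $m$. We give a short, self-contained proof of both bounds, with the same constants and parameter ranges. The lower bound follows from a comparison of headings and a union bound, and the upper bound from one loop made of quarter circles and segments. No result on shortest Dubins paths is used. We also recover the companion theorem that circling the medians is asymptotically optimal as the density tends to zero.

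## I. INTRODUCTION

An aircraft that can neither stop nor turn sharply responds quickly only to targets in a narrow region ahead of it. A large team of such aircraft therefore behaves differently from a team of agents that can move in any direction. Enright, Savla and Frazzoli [1] quantified the difference: in a fixed convex environment with uniform targets, the optimal coverage cost is $\Theta(m^{-1/3})$ rather than $\Theta(m^{-1/2})$. This result, in the explicit form of [1, Theorems 4.5 and 5.5], is the subject of the present paper.

The problem is treated further in [2], [3], and a related loitering problem in [4]. The lower bound in [1] is reached in several stages. The environment is split into Dubins Voronoi cells, and each cell is replaced by a reachable set of equal area. Convexity and the Karush–Kuhn–Tucker conditions then equalize the areas. Finally, an integral over a reachable set is estimated to leading order, the set being described through the classification of shortest paths that originates with Dubins [5]. The same partition scheme is applied to other vehicles in [6]. The upper bounds in [1] import further estimates on Dubins distances.

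Several of our ingredients are known. Integrating a union bound over reachable sets is a standard device for stochastic traveling salesperson problems; see [7] and, in particular, [8, Theorem 3.1]. There it is used for one vehicle and many targets, and we exchange the two roles. The planar reachable set was described by Cockayne and Hall [9], and the area we compute is an instance of Mamikon's tangent sweep [10]. Comparing a curve with a circle through their tangent directions goes back to Schwarz and Schur. Both loitering policies are due to [1], as is the splitting of the response time into a wait and a final arc.

This paper makes three simplifications. 1) The lower bound is proved directly from the equations of motion. It needs no classification of paths, partition, rearrangement or optimization, and no remainder term appears. 2) The upper bound uses an explicit loop whose length is found by addition. A concavity observation handles every convex environment. 3) For the low-density theorem, which is independent of the cube-root law, an elementary time average replaces the imported pointwise distance estimate.

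Section II fixes the model, and Section III proves two facts about a single vehicle. Sections IV and V contain the lower and upper bounds. Section VI compares the two regimes, and Section VII concludes. The whole proof of the cube-root law consists of Lemma 3.1, Theorem 4.1 and Theorem 5.2.

## II. NOTATION AND PROBLEM FORMULATION

We use the model of [1]. The environment $\mathcal Q\subset\mathbb R^2$ is compact and convex, with area $\mathcal A>0$, and the target $q$ is uniformly distributed in $\mathcal Q$. Each of the $m$ vehicles obeys

$$\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad |\dot\theta|\le 1/\rho, \tag{1}$$

and is allowed to leave $\mathcal Q$. The *Dubins frame* of a vehicle places it at the origin with heading $\theta=0$.

Let $L_\rho(g_j,q)$ be the least time needed to reach $q$ from the configuration $g_j$, with free final heading. Let $\mathcal R_t(g_j)\subset\mathbb R^2$ be the set of points reachable within time $t$. Its area does not depend on $g_j$, and we denote it by $a(t)$.

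The cost of a team configuration $g=(g_1,\dots,g_m)$ is

$$\mathcal W(g)=\mathrm E_q\big[\min_j L_\rho(g_j,q)\big].$$

A policy prescribes trajectories $g(t)$ satisfying (1). Its *coverage cost* is the long-run time average of $\mathcal W(g(t))$, and $\mathcal W_{\rm opt}$ is the infimum of this cost over all policies. Our lower bounds hold at every instant and our policies are periodic, so the average may be read as either an upper or a lower limit.

The *nonholonomic vehicle density* and the Euclidean *$m$-median cost* are

$$d_\rho=\frac{\rho^2m}{\mathcal A},\qquad \mathcal H_m^*=\min_{p_1,\dots,p_m}\mathrm E_q\big[\min_j\|q-p_j\|\big].$$

The minimum is the same over $\mathcal Q$ as over $\mathbb R^2$, because projecting a point onto $\mathcal Q$ does not increase its distance to any target. All the bounds below are invariant under a change of the unit of length, so we set $\rho=1$ in proofs when convenient.

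## III. THE REACHABLE SET AND FEASIBLE PATHS FOR THE DUBINS VEHICLE

We first show that, over a short time, a vehicle stays in the region swept by the forward tangents of its two tightest turns.

**Lemma 3.1:** If $0\le t\le\pi\rho/2$, then $a(t)\le t^3/(3\rho)$.

*Proof:* Let $\rho=1$ and identify the Dubins frame with $\mathbb C$. A point of $\mathcal R_t$ has the form $q=\int_0^\tau e^{i\theta(s)}ds$, with $\tau\le t$ and $|\theta(s)|\le s$. Suppose that $\operatorname{Im}q>0$. Let $\gamma(\alpha)=\int_0^\alpha e^{is}ds$ be the tightest left turn. As seen by a vehicle that has followed $\gamma$ for a time $\alpha\in[0,\tau]$, the point $q$ is at

$$z(\alpha)=e^{-i\alpha}\big(q-\gamma(\alpha)\big)=\int_0^\alpha\Big(e^{-i(\alpha-\theta(s))}-e^{-i(\alpha-s)}\Big)ds+\int_\alpha^\tau e^{i(\theta(s)-\alpha)}ds .$$

For $s\le\alpha\le\pi/2$ we have

$$0\le\alpha-s\le\alpha-\theta(s)\le\pi-(\alpha-s),$$

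so the first integrand has nonpositive real and imaginary parts. Hence

$$\operatorname{Re}z(\alpha)\le\tau-\alpha\qquad\text{and}\qquad \operatorname{Im}z(\tau)\le0<\operatorname{Im}z(0).$$

Let $\alpha$ be the first zero of $\operatorname{Im}z$, and let $\lambda=z(\alpha)\in\mathbb R$. Since $z'=-iz-1$, we have $\lambda=-\operatorname{Im}z'(\alpha)\ge0$. Thus

$$q=\gamma(\alpha)+\lambda e^{i\alpha},\qquad \alpha,\lambda\ge0,\quad \alpha+\lambda\le t .$$

The Jacobian of the map $(\alpha,\lambda)\mapsto\gamma(\alpha)+\lambda e^{i\alpha}$ has absolute value $\lambda$. The upper half of $\mathcal R_t$ therefore has area at most $\int_0^t\int_0^{t-\alpha}\lambda\,d\lambda\,d\alpha=t^3/6$. The lower half is its mirror image. ∎

The second lemma is used only for the low-density result, Theorem 5.1. For $D\ge1$, put

$$F(D)=\sqrt{D^2-1}-\arccos(1/D),\qquad\text{so that}\qquad F'(D)=\sqrt{1-D^{-2}}\in[0,1].$$

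Let $c_2=2.91801$ and $c_1=\pi+F(c_2-1)\approx3.75595$. These are the numerical constants of [1].

**Lemma 3.2:** Let a vehicle fly around the circle of radius $c_2\rho$ centered at $p$. For every $q\in\mathbb R^2$, the average of $L_\rho(\cdot,q)$ over one revolution is at most $\|q-p\|+c_1\rho$.

*Proof:* Let $\rho=1$, $k=c_2-1$ and $r=\|q-p\|$, and let the motion be counterclockwise. In the Dubins frame, the target is at $(x,y)=(r\sin\varphi,\,k+1+r\cos\varphi)$, with $\varphi$ uniform. By symmetry it suffices to average $\bar L$, the mean of the travel times to the two points $(\pm x,|y|)$. Relative to the left turning center $(0,1)$, these points are $(\pm x,v)$, where $v=|y|-1$. With $D=\sqrt{x^2+v^2}$, we have $D\le k+r$ and $v\ge k+r\cos\varphi$.

*Case $D\ge1$.* Write $(x,v)=D(\sin\psi,-\cos\psi)$ with $\psi\in[0,2\pi]$. Turn left through the angle $\psi-\arccos(1/D)$, which is nonnegative because $v\ge-1$, and then fly straight. This takes time $\psi+F(D)$. Changing the sign of $x$ replaces $\psi$ by $2\pi-\psi$, so

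$$\bar L\le\pi+F(D)\le r+b(r),\qquad\text{where } b(r)=\pi+F(k+r)-r .$$

The function $b$ is nonincreasing, with $b(0)=c_1$ and $b(k-1)<3.67$.

*Case $D<1$.* Write $v=\cos\beta$ with $\beta\in(0,\pi)$. Fly straight for a distance $x+\sin\beta>0$, and then turn left through $\pi+\beta$. On $[0,\pi]$, the function $\beta+\sin\beta+\cos\beta$ is largest at $\pi/2$. Hence

$$\bar L\le\pi+\beta+\sin\beta\le \tfrac{3\pi}2+1-v< r+3.80 .$$

If $r\le k-1$, then $v\ge1$ and only the first case occurs. If $r>k-1$, the second case occurs at most half of the time, since it requires $\cos\varphi<0$. The average is then at most $r+(3.67+3.80)/2<r+c_1$. ∎

## IV. LOWER BOUNDS

Wherever they are placed, $m$ vehicles can reach an area of at most $m\,a(t)$ within time $t$. This is all we need to know about the team.

**Theorem 4.1:** For every $m$, we have $\mathcal W_{\rm opt}\ge\mathcal H_m^*$ and $\mathcal W_{\rm opt}\ge\frac23\sqrt{\mathcal A/(\pi m)}$. If $d_\rho\ge24/\pi^3$, then also

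$$\mathcal W_{\rm opt}\ge\frac34\left(\frac{3\rho\mathcal A}{m}\right)^{1/3}. \tag{2}$$

*Proof:* The first bound holds because travel time is at least Euclidean distance. For any configuration $g$ and any $T>0$, the union bound gives

$$\mathcal W(g)=\int_0^\infty\Pr\big[\min_jL_\rho(g_j,q)\ge t\big]\,dt\ \ge\ \int_0^T\Big(1-\frac{m\,a(t)}{\mathcal A}\Big)dt . \tag{3}$$

The second bound follows from $a(t)\le\pi t^2$, with $T=\sqrt{\mathcal A/(\pi m)}$.

For (2), take $T=(3\rho\mathcal A/m)^{1/3}$. The hypothesis $d_\rho\ge24/\pi^3$ is equivalent to $T\le\pi\rho/2$. By Lemma 3.1, the right side of (3) is then at least $\int_0^T(1-t^3/T^3)\,dt=3T/4$. ∎

**Remark 4.2:** Inequality (2) is [1, Theorem 4.5]. The intermediate result [1, Theorem 4.4] is not needed, but it is also contained in (3). If $a(T)=\mathcal A/m$, the right side of (3) equals

$$\frac m{\mathcal A}\int_0^T\big(a(T)-a(t)\big)\,dt=\frac m{\mathcal A}\int_{\mathcal R_T(g_j)}L_\rho(g_j,q)\,dq .$$

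## V. ALGORITHMS AND UPPER BOUNDS

We now analyze the two policies of [1]. In each case we bound the coverage cost by naming a vehicle and a route for every target.

### The Median Circling (MC) Policy

Let $p_1,\dots,p_m$ attain $\mathcal H_m^*$. Vehicle $j$ circles $p_j$ at radius $c_2\rho$, and serves the targets for which $p_j$ is the nearest of these points. The following result is [1, Theorems 5.1 and 5.3].

**Theorem 5.1:** For all $m$ and $\rho$,

$$\mathcal W_{\rm MC}\le\mathcal H_m^*+c_1\rho\qquad\text{and}\qquad \frac{\mathcal W_{\rm MC}}{\mathcal W_{\rm opt}}\le1+10\sqrt{d_\rho}.$$

*Proof:* Apply Lemma 3.2 to the vehicle that serves $q$, and average over $q$. This gives the first inequality. By Theorem 4.1, the ratio is at most $1+c_1\rho/\mathcal W_{\rm opt}\le1+\frac32\sqrt\pi\,c_1\sqrt{d_\rho}$, and $\frac32\sqrt\pi\,c_1<10$. ∎

### The Strip Loitering (SL) Policy

Let $[0,W]\times[0,H]$, with $H\le W$, be a bounding rectangle of $\mathcal Q$, so that $\mathcal Q$ touches all four sides. Set

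$$m_c=0.47\,\frac{WH+10.4\rho H}{\rho^2},\qquad w=2\rho\min\big\{1,(m_c/m)^{2/3}\big\}.$$

Up to rounding of constants, $w$ is the strip width chosen in [1]. Cut the rectangle into $N=\lceil H/w\rceil$ horizontal strips of equal height $h=H/N\le w$, and call their midlines *lanes*. The lanes are flown from top to bottom in alternating directions, starting eastward.

We connect the lanes by the two maneuvers below and their mirror images. Each is described for a vehicle leaving a lane eastward, and all turns have radius $\rho$.

- *Reversal* (the 90°/270° procedure turn of aviation). Turn right through $\pi/2$, fly a distance $s\ge0$, turn left through $3\pi/2$, and fly $2\rho$. The vehicle is now at $x=W$, lower by $s$, heading west. The length is $(2\pi+2)\rho+s$.
- *Return.* Turn right through $\pi$, fly $W+\rho$, turn right through $\pi/2$, fly $s\ge0$, turn right through $\pi/2$, and fly $\rho$. The vehicle is now at $x=0$, higher by $s$, heading east. The length is $(2\pi+2)\rho+s+W$.

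Consecutive lanes are joined by reversals with $s=h$. The last lane is joined to the first with $s=(N-1)h$, by an upward reversal if $N$ is even and by a return if $N$ is odd. The result is a loop of length

$$\ell\le N\big(W+(2\pi+2)\rho\big)+2H+W, \tag{4}$$

in which every lane is preceded by a straight approach of length at least $\rho$. The vehicles travel around this loop at intervals of $\ell/m$.

**Theorem 5.2:** For all $m$ and $\rho$,

$$\mathcal W_{\rm SL}\le\frac{W+H+6.2\rho}{m}+\begin{cases}1.24\left(\dfrac{\rho WH+10.4\rho^2H}{m}\right)^{1/3}&\text{if } m\ge m_c,\\[3mm] \dfrac{WH+10.4\rho H}{4\rho m}+1.06\rho&\text{if } m<m_c.\end{cases} \tag{5}$$

*Proof:* Let $\rho=1$, and let $\delta\le h/2\le1$ be the distance from the target to the nearest lane. A vehicle flying along that lane reaches the target by a single turn, through the angle $\beta\in[0,\pi/2]$ given by $1-\cos\beta=\delta$. The turn begins a distance $\sin\beta\le1$ before the point abreast of the target, hence on the lane or on its approach. Send the next vehicle to arrive at this departure point. Arrivals occur every $\ell/m$ time units, so the time-averaged wait is $\ell/(2m)$, and

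$$\mathcal W_{\rm SL}\le\frac{\ell}{2m}+\mathrm E[\beta].$$

By concavity of the sine on $[0,\pi/4]$, we have $\sqrt\delta=\sqrt2\sin(\beta/2)\ge2\beta/\pi$. To average $\sqrt\delta$, let $f(y)$ be the length of the horizontal chord of $\mathcal Q$ at height $y$. Since $\mathcal Q$ is convex, $f$ is concave on $[0,H]$. For a lane at height $y_n$, the function $u\mapsto f(y_n+u)+f(y_n-u)$ is even and concave, so it is nonincreasing on $[0,h/2]$. The density of $\delta$ is the sum of these functions divided by $\mathcal A$. Thus $\delta$ is stochastically dominated by a uniform variable on $[0,h/2]$, and

$$\mathrm E[\beta]\le\frac\pi2\,\mathrm E\big[\sqrt\delta\big]\le\frac\pi2\cdot\frac23\sqrt{\frac h2}\le\frac\pi3\sqrt{\frac w2}.$$

Put $B=H(W+10.4)/m$, so that $m_c/m=0.47B$. From (4), $N\le H/w+1$ and $2\pi+2<8.3$, we obtain

$$\mathcal W_{\rm SL}\le\frac{W+H+4.15}{m}+\frac B{2w}+\frac\pi3\sqrt{\frac w2}.$$

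If $m<m_c$, then $w=2$, and the last two terms sum to $B/4+\pi/3<B/4+1.06$. If $m\ge m_c$, then $w=2(0.47B)^{2/3}$, and they sum to

$$\Big(\tfrac14(0.47)^{-2/3}+\tfrac\pi3(0.47)^{1/3}\Big)B^{1/3}<1.23\,B^{1/3}.$$

Both cases give (5). ∎

**Remark 5.3:** Inequality (5) is the bound of [1, Theorem 5.5]. The two limits stated there follow from its first case:

$$\limsup_{m\to\infty}m^{1/3}\,\mathcal W_{\rm SL}\le1.24\,(\rho WH+10.4\rho^2H)^{1/3},\qquad \limsup_{\rho/W\to\infty}\frac m\rho\,\mathcal W_{\rm SL}\le6.2 .$$

In the first limit, $\mathcal Q$ and $\rho$ are fixed. In the second, $m$ is fixed, and $H\le W$ gives $m_c\to0$.

**Corollary 5.4:** For fixed $\mathcal Q$ and $\rho$, we have $\mathcal W_{\rm opt}\in\Theta(m^{-1/3})$.

*Proof:* For large $m$, both (2) and the first case of (5) apply, and $\mathcal W_{\rm opt}\le\mathcal W_{\rm SL}$. ∎

## VI. THE PHASE TRANSITION

These bounds separate the two regimes identified in [1]. By Theorem 5.1, assigning a fixed territory to each vehicle is asymptotically optimal as $d_\rho\to0$.

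Now fix $\mathcal Q$ and $\rho$, and let $m\to\infty$. Under the territorial assignment of the MC policy, vehicle $j$ is always at distance $c_2\rho$ from $p_j$. By the triangle inequality, the mean response time under that assignment is at least $c_2\rho-\mathcal H_m^*$, which tends to $c_2\rho>0$. In contrast, (2) and (5) give

$$\limsup_{m\to\infty}\frac{\mathcal W_{\rm SL}}{\mathcal W_{\rm opt}}\le1.15\left(\frac{WH+10.4\rho H}{\mathcal A}\right)^{1/3}.$$

So at high density the territorial rule loses an unbounded factor, while the shared loop stays within a constant factor of the optimum. The crossover densities reported in [1] come from simulation and from comparing upper bounds, and we make no claim about them.

## VII. CONCLUSIONS

We have proved the cube-root law of [1] for uniform targets in a compact convex environment, with its original constants and without using the theory of shortest Dubins paths. The lower bound uses only that the heading changes by at most $s/\rho$ in time $s$, and that area is subadditive. The upper bound uses an explicit loop and the concavity of chord length. The constants in (2) and (5) still differ, and our argument does not determine whether $m^{1/3}\mathcal W_{\rm opt}$ converges.

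## REFERENCES

[1] J. J. Enright, K. Savla, and E. Frazzoli, "Coverage control for nonholonomic agents," in *IEEE Conf. on Decision and Control*, 2008.

[2] J. J. Enright, K. Savla, E. Frazzoli, and F. Bullo, "Stochastic and dynamic routing problems for multiple uninhabited aerial vehicles," *J. Guidance, Control, and Dynamics*, vol. 32, pp. 1152–1166, 2009.

[3] F. Bullo, E. Frazzoli, M. Pavone, K. Savla, and S. L. Smith, "Dynamic vehicle routing for robotic systems," *Proc. IEEE*, vol. 99, 2011.

[4] K. Savla, F. Bullo, and E. Frazzoli, "The coverage problem for loitering Dubins vehicles," in *IEEE Conf. on Decision and Control*, 2007.

[5] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, pp. 497–516, 1957.

[6] K. Savla and E. Frazzoli, "On endogenous reconfiguration in mobile robotic networks," arXiv:0807.2648, 2008.

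[7] J. J. Enright and E. Frazzoli, "UAV routing in a stochastic time-varying environment," in *IFAC World Congress*, 2005.

[8] K. Savla, F. Bullo, and E. Frazzoli, "Traveling salesperson problems for a double integrator," arXiv:cs/0609097, 2006.

[9] E. J. Cockayne and G. W. C. Hall, "Plane motion of a particle subject to curvature constraints," *SIAM J. Control*, vol. 13, pp. 197–220, 1975.

[10] T. M. Apostol and M. A. Mnatsakanian, *New Horizons in Geometry*. Mathematical Association of America, 2012.
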